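# Oops, Again? The Price of Repeated Self-correction in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the self-correction setting of Shah and Zhou, a worker answers a question, sees a reference answer, and is paid so that she copies the reference only if she is sufficiently sure of it. We ask what it costs to offer her $k$ such chances. If she may copy whenever the reference is more likely right than wrong, the budget need not grow with $k$. If she must be any more stubborn than that, every incentive-compatible mechanism needs a budget exponential in $k$, even when the threshold is enforced very loosely. For small slack we determine the base of the exponential exactly, and give a mechanism that also attains the leading constant, uniformly in $k$. The mechanism treats each change of mind as a bet whose size depends on references that have not yet been shown. Mechanisms that look only at the worker's answers and the truth are exponentially more expensive, and we find their exact base as well.

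## 1. Introduction

Machine learning relies on labels bought from crowds, and many errors in these labels are slips that the worker would fix if prompted. Shah & Zhou (2016) proposed a way to prompt her. When her answer differs from a noisy reference, she is told so, and may retain her answer or copy the reference. To limit blind deference, she should copy only if her confidence in the reference exceeds a threshold $T$. They showed that for $T>\frac12$ no payment induces this behavior exactly, but that any positive slack $\xi$ makes it possible.

If one second chance helps, why stop at one? A requester may have several references, such as a model's prediction, another worker's answer and the current majority. The Delphi technique, which helped motivate the setting, typically runs for several rounds (Rowe & Wright, 1999).

Repetition creates two new temptations. A convinced worker may postpone copying, to see what the next reference says. An unconvinced worker may copy anyway, hoping to be paid for changing back. We show that resisting both forces each round to carry a fixed multiple of the stakes of the next.

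**Contributions of the paper** Suppose the worker must retain below confidence $\ell=T-\xi>\frac12$ and copy above $u=T+\xi<1$. Our results are governed by the number

$$\kappa=\frac{(1-\ell)(1-u)(2\ell-1)}{\ell^2(u-\ell)}. \tag{1}$$

First, we prove that rewarding a last-round correction by one unit requires a budget of at least

$$\frac{2T-1}{4\xi}\,(1+\kappa)^{k-1}.$$

Thus even the rule "retain below 51%, copy above 99%" is exponentially expensive. Second, we construct a mechanism that meets this bound up to a factor $1+O(\xi)$ for all $k$, and identify exactly the slacks for which $1+\kappa$ is the true base. For larger slacks we bound the base on both sides but do not determine it. Third, for every slack, we determine the base for mechanisms that ignore the references.

**Related literature** The closest work is Shah & Zhou (2016), which treats $k=1$. Their existence proof makes the first stage outweigh the second by a factor of order $1/\xi$, and our decreasing stakes build on this idea. They do not study lower bounds on the budget.

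Lambert & Shoham (2009) characterize the multiple-choice questions that can be elicited in one stage. Chambers & Lambert (2021) elicit evolving beliefs with reports much richer than a retain-or-copy decision. Li & Libgober (2023) study dynamic contracts that induce a forecaster to learn, and Pęski & Stewart (2025) ask when a follow-up question distorts the main decision. To our knowledge, none of these works gives the cost of enforcing a repeated revision rule.

It is classical that switching costs create a band of inaction whose width depends on the information still to come (Dixit, 1989; see Cohen et al., 2019, for inference problems). That literature fixes the information process and computes the band. We fix the band and require it to hold for every process. Two of our tools are standard: bets at fixed odds (Schervish, 1989) and the splitting of a belief into two posteriors (as in Kamenica & Gentzkow, 2011).

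## 2. Problem formulation

### 2.1. The task interface

We consider one gold standard question with correct answer $\theta\in\{A,B\}$. Appendix A discusses several questions.

- *First answer:* The worker selects $s_0\in\{A,B\}$.
- *Rounds $t=1,\dots,k$:* She sees a reference $r_t\in\{A,B\}$. If it matches $s_{t-1}$, then $s_t=s_{t-1}$. On a mismatch she either retains ($s_t=s_{t-1}$) or copies ($s_t=r_t$).

A mechanism maps the answers, the references and $\theta$ to a payment in $[0,\mu]$.

### 2.2. Beliefs of the worker

The worker is Bayesian and maximizes her expected payment. She has a joint distribution, on a finite space and unknown to us, over $\theta$, the references and anything else she observes. Her answers do not affect these variables.

Let $p_t$ be her probability that $\theta=B$ when she chooses $s_t$. As in Shah & Zhou (2016), a reference never counts against the option it names:

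$$p_t\ge p_{t-1}\ \text{ if } r_t=B,\qquad p_t\le p_{t-1}\ \text{ if } r_t=A. \tag{2}$$

We write $b_t$ for her probability in round $t$ that $r_t$ is correct.

### 2.3. Requirements

Fix $T\in[\frac12,1)$ and $0\le\xi<1-T$, and let $\ell=T-\xi$ and $u=T+\xi$. The worker should act as follows.

- *First answer:* Select $B$ if $p_0>\frac12+\xi$, and $A$ if $p_0<\frac12-\xi$.
- *Every mismatch:* Retain if $b_t<\ell$, and copy if $b_t>u$.

A mechanism is *incentive compatible* if every optimal strategy of every worker obeys these rules with probability one.

Since payments can be rescaled, we need a unit. Let $\varepsilon$ be the smallest gain from copying a correct reference at a mismatch in round $k$, over all histories. This is the guaranteed reward for fixing a mistake at the last opportunity.

**Definition 1 (Price).** The price $P_k$ of $k$ rounds is the infimum of $\mu/\varepsilon$ over all incentive-compatible mechanisms with $\varepsilon>0$.

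## 3. No Stubbornness: Trivial Mechanism

**Proposition 1.** *If $\ell\le\frac12$, then $P_k=1$ for every $k$.*

It suffices to pay for a correct final answer and add a tiny bonus for each correct earlier answer.

## 4. Stubbornness: Where Things Get Expensive

### 4.1. Impossibility without slack

**Theorem 1.** *If $T>\frac12$ and $\xi=0$, no mechanism is incentive compatible, for any $k\ge1$. For $k\ge2$ this remains true if the first answer is allowed any slack below $\frac12$.*

For $k=1$ this is the impossibility theorem of Shah & Zhou (2016), except that their proof uses beliefs violating the law of total probability. The second statement shows that their remedy, slack in the first answer alone, fails with two rounds.

### 4.2. Slack does not stop exponential growth

For the rest of this section, let $\frac12<\ell<u<1$, so that $\kappa$ in (1) is positive and finite.

**Theorem 2.** *For every $k\ge1$,*

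$$P_k\ \ge\ \max\Big\{1,\frac{2T-1}{4\xi}\Big\}\,(1+\kappa)^{k-1}.$$

### 4.3. An optimal mechanism

Define

$$\lambda=\frac{\ell}{1-\ell},\qquad \gamma=\frac{(1-u)(2\ell-1)}{(1-\ell)(u+\ell-1)}=\frac{\lambda\kappa}{1+\lambda\kappa}.$$

The mechanism uses a growth factor $\Lambda$ satisfying

$$1+\kappa\le\Lambda\le1+\lambda\kappa,\qquad \Lambda(\Lambda-1)\ge\lambda\kappa. \tag{3}$$

Put $\eta=(\Lambda-1)/(\gamma\Lambda)$. As $\Lambda$ runs from $1+\kappa$ to $1+\lambda\kappa$, this increases from $\frac{1+\lambda\kappa}{\lambda(1+\kappa)}$ to $1$. Hence $1/\lambda\le\eta\le1$, and we may choose $\zeta$ with

$$1/\ell\le\zeta\le\min\{2,\ \eta/(1-\ell)\}. \tag{4}$$

**Algorithm 1: Incentive mechanism for repeated self-correction**

Let $M_t=\Lambda^{k-t}$. The payment is the sum of the following terms.

- A fixed amount $\lambda\sum_{t=1}^kM_t$.
- The amount $a=M_1\Big(1+\dfrac{1-\zeta(1-\ell)+2/\Lambda}{4\xi}\Big)$, if $s_0=\theta$.
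- The amount $c=M_1(\zeta\ell-1)/2$, if $s_0\ne r_1$.
- For each round $t$ in which the worker copies, $g_t$ if $r_t=\theta$ and $-\lambda g_t$ otherwise. With $\tau$ the largest index such that $r_t=\dots=r_\tau$, the stake is

$$g_t=\begin{cases}M_t&\text{if }\tau=k,\\ M_t-(1-\eta)M_\tau&\text{if }\tau<k.\end{cases}$$

Each copy is thus a bet at odds that are fair at confidence $\ell$. Its stake is reduced if the references later reverse, and an earlier reversal reduces it more.

**Theorem 3.** *Under (3) and (4), Algorithm 1 is incentive compatible, with $\varepsilon=1$ and*

$$\mu\le a+c+\frac{(1+\lambda)\Lambda}{\Lambda-1}M_1=O(\Lambda^k).$$

Unless stated otherwise, implied constants may depend on $T$ and $\xi$, but not on $k$.

**Theorem 4.** *(a) If $1+\kappa\ge\lambda$, then $P_k=\Theta((1+\kappa)^k)$. For fixed $T$ this condition holds for all small $\xi$, and as $\xi\to0$,*

$$P_k=(1+O(\xi))\,\frac{2T-1}{4\xi}\,(1+\kappa)^{k-1},$$

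*where the implied constant depends only on $T$.*

*(b) If $1+\kappa<\lambda$, then $P_k=\Omega(\Lambda_-^k)$ and $P_k=O(\Lambda_+^k)$, where $\Lambda_\pm>1$ solve*

$$(1-\gamma^2)(\Lambda_--1)=\frac{\gamma}{\Lambda_-}+\frac{\gamma^2}{\lambda},\qquad \Lambda_+(\Lambda_+-1)=\lambda\kappa.$$

*In this case $\Lambda_->1+\kappa$, so the condition in (a) is sharp.*

### 4.4. No ignoring the references

The designer knows $\theta$, so it may seem pointless to let the payment depend on noisy references. Call a mechanism *reference-blind* if it depends only on $s_0,\dots,s_k$ and $\theta$.

**Theorem 5.** *Among reference-blind mechanisms, the price of $k$ rounds is $\Theta((1+\lambda\kappa)^k)$.*

Since $1+\lambda\kappa$ exceeds both $1+\kappa$ and $\Lambda_+$, ignoring the references always costs an exponential factor.

## 5. Numerical Illustration

The table evaluates the bases in Theorems 4 and 5.

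| $T$ | $\xi$ | Best mechanism | Best reference-blind mechanism |
|---|---|---|---|
| 0.60 | 0.01 | 5.134 | 6.949 |
| 0.60 | 0.05 | 1.521 | 1.636 |
| 0.75 | 0.01 | 3.735 | 8.784 |
| 0.75 | 0.05 | between 1.628 and 1.681 | 2.143 |
| 0.75 | 0.20 | between 1.0221 and 1.0223 | 1.0227 |

Take $T=0.75$ and $\xi=0.01$, and let a last-round correction be worth one cent. By Theorem 2, the maximum payment must exceed 12 cents for one round, 24 dollars for five rounds, and 17,000 dollars for ten.

## 6. Discussions

The exponential price comes from the retain-or-copy interface. Suppose that in every round, match or not, we instead offer a separate bet on $A$, on $B$, or on neither, at odds fair at confidence $T$. No choice then affects later opportunities, so any positive stakes give exact incentives. The platform can apply the stubborn rule itself to the responses.

The retain-or-copy interface is harder to avoid when the revision behavior is itself the goal. An example is training language models to resist pushback while accepting evidence (Ma et al., 2026).

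Two questions remain open. One is the exact base in Theorem 4(b). The other is how many rounds are compatible with the no-free-lunch axiom of Shah & Zhou (2016), which we did not impose.

## A. Discussion on modeling assumptions

- *Rationality.* Shah & Zhou (2016) also admit workers with inconsistent beliefs. Admitting more workers preserves our lower bounds. Our upper bounds are for Bayesian workers.
- *Strength of incentives.* The lower bounds assume a minimum reward only in the last round. Algorithm 1 gives more. In every round, a forbidden move loses at least $\min\{1,\kappa\}$ times the distance from $b_t$ to $[\ell,u]$; see (13) and (14).
- *Several questions.* If beliefs are independent across questions, one may add the payments of Algorithm 1 over the gold standard. Conversely, making the worker certain about all but one question leaves a single-question mechanism, to which the lower bounds apply.

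## B. Proofs

### B.1. Proof of Proposition 1: No stubbornness is easy

For $\delta>0$, pay $\mathbf 1\{s_k=\theta\}+\frac{\delta}{k}\sum_{t=0}^{k-1}\mathbf 1\{s_t=\theta\}$. By (2), a most likely answer remains most likely after a match. The worker can therefore hold a most likely answer at all times, which maximizes every term. Every optimal strategy must do so, and hence obeys the requirements, as $\ell\le\frac12\le u$. Here $\mu/\varepsilon=1+\delta$, and $\mu\ge\varepsilon$ holds for every mechanism. ∎

### B.2. Necessary conditions for incentive compatibility

Let $\frac12<\ell\le u<1$ and fix an incentive-compatible mechanism. We specify workers by their references and a martingale $(p_t)$ obeying (2), drawing $\theta$ according to $p_k$ at the end.

A *mismatch history* is a feasible sequence $H=(s_0,r_1,s_1,\dots,s_{t-1},r_t)$ with $r_t\neq s_{t-1}$. The *advantage* of one move over another is the difference in expected payment, with optimal play afterwards.

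**Lemma 1.** *At every mismatch history, and for every belief about the future, the advantage of copying is negative if $0<b_t<\ell$ and positive if $b_t>u$.*

*Proof.* We build a worker who is forced to reach $H$ with positive probability and has the given belief there. Take a small $\delta\in(0,b_t)$. Along $H$, at each time $j<t$, she has confidence $1-\delta$ in $s_j$. This is arranged as follows.

- If $s_j=s_{j-1}$, the reference $r_j$ is certain and uninformative.
- If $s_j\neq s_{j-1}$, the reference $r_j$ arrives with probability $\delta/(1-\delta)$ and raises her confidence in that option from $\delta$ to $1-\delta$.
- In round $t$, the reference $r_t$ arrives with probability $\delta/b_t$ and raises her confidence in that option to $b_t$.

In the last two cases, the opposite reference arrives with the remaining probability and is conclusive. For small $\delta$, the requirements force every move in $H$. If the forbidden move at $H$ were weakly better, some optimal strategy would make it with positive probability. ∎

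Call a worker *settled* if she knows all remaining references and will learn nothing more. She has finitely many plans, each with a payoff affine in her belief. Lemma 1 and continuity give the following fact.

(∗) If a settled worker has confidence at most $\ell$ in the option she does not hold, then never changing is optimal.

For a mismatch history $H$ in round $t$, suppose that $r_t$ is correct and that all later references equal it. Let $W(H)$ be the payment for copying now minus the payment for never copying. By Lemma 1 with $b_t=1$, we have $0<W(H)\le\mu$. In round $k$, we have $W(H)\ge\varepsilon$.

For $t<k$, let $H'$ extend $H$ by retaining and then seeing the same reference. Let $H''$ extend $H$ by copying and then seeing the opposite reference. Both are mismatch histories.

**Lemma 2.** *The cost of delay $e=W(H)-W(H')$ satisfies*

$$\ell^2(u-\ell)\,e\ \ge\ (1-\ell)(1-u)(2\ell-1)\,W(H'').$$

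*Proof.* Say $r_t=B$. We compute the advantage of copying at $H$ along two futures, in each of which the worker is settled from round $t+1$ on.

In the *$B$-future*, all later references are $B$ and she is certain of $B$. If she retains at $H$, she copies at $H'$ by Lemma 1. The advantage is therefore $e$.

In the *$A$-future*, all later references are $A$ and she has confidence $p$ in $B$. Let $\varphi(p)$ be the payoff of copying at $H$ and never returning, minus the payoff of retaining. This function is affine. By (∗), the advantage is $\varphi(p)$ for $p\ge1-\ell$. For $p=0$ it is at least $\varphi(0)+W(H'')$, since she can return at once.

Now apply Lemma 1 to three workers at $H$.

1. The first is sure of the $A$-future. Her belief increases to $\ell$.
2. The second expects either the $B$-future or the $A$-future with $p=1-\ell$. We vary the two probabilities so that $b_t$ decreases to $u$.
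3. The third expects either the $B$-future or the $A$-future with $p=0$. Here $b_t$ increases to $\ell$.

All three obey (2). In the limit they give

$$\varphi(\ell)\le0, \tag{5}$$

$$(u+\ell-1)\,e+(1-u)\,\varphi(1-\ell)\ge0, \tag{6}$$

$$\ell e+(1-\ell)\big(\varphi(0)+W(H'')\big)\le0. \tag{7}$$

By (5) and (7),

$$\varphi(1-\ell)=\tfrac{1-\ell}{\ell}\varphi(\ell)+\tfrac{2\ell-1}{\ell}\varphi(0)\le-\tfrac{2\ell-1}{\ell}\big(\lambda e+W(H'')\big). \tag{8}$$

Substitute this in (6), and use the identity $(1-\ell)(u+\ell-1)-(1-u)(2\ell-1)=\ell(u-\ell)$. ∎

**Lemma 3.** *Let $F$ be the smaller value of $W$ over the two mismatch histories in round 1. Then $4\xi\mu\ge(2T-1)F$.*

*Proof.* If $4\xi>2T-1$, this follows from $\mu\ge F$. So assume $4\xi\le 2T-1$, that is, $\ell\ge\frac12+\xi$.

Suppose all references equal $s$, and the worker is settled from round 1 on with confidence $p$ in $s$. Let $\psi_s(p)$ be the payoff of starting with $s$, minus that of starting with the other option and never copying. The advantage of starting with $s$ is at most $\psi_s(p)$. It equals $\psi_s(p)$ for $p\le\ell$, by (∗), and it is at most $\psi_s(1)-F$ for $p=1$.

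A worker settled from the start, with confidence decreasing to $\frac12+\xi$, shows that $\psi_s(\frac12+\xi)\ge0$.

Next take a worker who expects either all references $B$ and certainty of $B$, or all references $A$ and confidence $\ell$ in $A$. Letting $p_0$ decrease to $\frac12+\xi$ gives

$$(T-\tfrac12)(\psi_B(1)-F)\ge(\tfrac12-\xi)\,\psi_A(\ell).$$

Add the inequality with $A$ and $B$ exchanged, and put $\psi=\psi_A+\psi_B$. Since $\psi$ is affine and $\psi(\frac12+\xi)\ge0$,

$$(T-\tfrac12)(\psi(1)-2F)\ge(\tfrac12-\xi)\,\psi(\ell)\ge(T-\tfrac12-2\xi)\,\psi(1).$$

Thus $2\xi\psi(1)\ge(2T-1)F$. Finally, $\psi(1)\le2\mu$. ∎

### B.3. Proof of Theorem 1: Impossibility

For $\xi=0$, Lemma 3 contradicts $F>0$. For $k\ge2$ and $\ell=u$, Lemma 2 contradicts $W(H'')>0$. Lemmas 1 and 2 use the first-answer requirement only for confidence arbitrarily close to 1, so they hold with any first-answer slack below $\frac12$. ∎

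### B.4. Proof of Theorem 2: Exponential growth

Let $F_n$ be the minimum of $W$ over mismatch histories in round $k-n$. Lemma 2 says that

$$W(H)\ge W(H')+\kappa W(H'').$$

Hence $F_n\ge(1+\kappa)F_{n-1}$, with $F_0=\varepsilon$. The theorem follows from $\mu\ge F_{k-1}$ and Lemma 3. ∎

### B.5. Proof of Theorem 3: The algorithm works

Put $h_t=\eta M_t$ for $t<k$, and $h_k=1$. Put $m_t=M_t/\lambda$ for $t\le k$, and $m_{k+1}=0$. Then

$$m_{t+1}\le m_t\le h_t\le g_t\le M_t.$$

Non-negativity of the payment, the bound on $\mu$, and $\varepsilon=1$ are immediate.

Call round $t+1$ a *repeat* if $r_{t+1}=r_t$, and a *reversal* otherwise. On a repeat, $g_t-g_{t+1}=M_t-M_{t+1}=\gamma h_t$. On a reversal, $g_t=h_t$. We will also use the identity

$$(1-\gamma)h_t=m_{t+1}(\Lambda-1)/\kappa\qquad(t<k), \tag{9}$$

and the affine functions

$$v(b)=b-\lambda(1-b)=\frac{b-\ell}{1-\ell},\qquad w(b)=-v(1-b)=\lambda b-(1-b).$$

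**The worker's problem.** Write $\mathbb E_t$ for her conditional expectation in round $t$. The stakes do not depend on her answers. So let $Q_t(s)$ be her optimal expected winnings from bets placed after round $t$, given that $s_t=s$. Let $\bar r_t$ be the option other than $r_t$. Measured relative to $Q_t(r_t)$, the values of copying and of retaining are

$$C_t=\mathbb E_t\big[g_t(\mathbf 1\{\theta=r_t\}-\lambda\mathbf 1\{\theta\ne r_t\})\big],\qquad R_t=Q_t(\bar r_t)-Q_t(r_t).$$

Entering round $t$ with a mismatch is worth $S_t=\max\{C_t,R_t\}$ more than entering it with a match. Hence $R_k=0$ and

$$R_t=\mathbb E_t[\pm S_{t+1}], \tag{10}$$

with the plus sign on a repeat and the minus sign on a reversal.

Let $q$ be her confidence in $r_t$ during round $t+1$, so that $\mathbb E_tq=b_t$. By (2), $q=b_{t+1}\ge b_t$ on a repeat, and $q=1-b_{t+1}\le b_t$ on a reversal.

**The value of one bet.** From $M_t/\lambda\le g_t\le M_t$ we get

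$$C_t\le M_t(2b_t-1)\le m_t\,w(b_t). \tag{11}$$

Since $g_t$ is non-decreasing in $\tau$, it equals $h_t$ plus a non-negative combination of the indicators of the events $\{r_t=\dots=r_j\}$, $j>t$. Each such event is known in round $j$, and on it $b_j\ge b_t$. Conditioning on round $j$ therefore gives

$$C_t\ge h_t\,v(b_t)\quad\text{if }b_t\ge\ell. \tag{12}$$

**Lemma 4.** *For every worker and every round $t$:*

1. *$R_t\ge m_{t+1}v(b_t)$ if $b_t\le\ell$;*
2. *$R_t\le m_{t+1}w(b_t)$ if $b_t\ge1-\ell$;*
3. *$S_t\ge\alpha\,v(b_t)$ for all $b_t$ and all $\alpha\in[m_{t+1},h_t]$;*
4. *$S_t\le m_t\,w(b_t)$ if $b_t\ge1-\ell$.*

*Proof.* Within a round, part 3 follows from (12) when $b_t\ge\ell$ and from part 1 when $b_t\le\ell$. Part 4 follows from (11) and part 2, since $w(b_t)\ge0$.

Parts 1 and 2 are trivial for $t=k$. For $t<k$, we derive them from parts 3 and 4 in round $t+1$, taking $\alpha=m_{t+1}$.

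Let $b_t\le\ell$. On a repeat, $S_{t+1}\ge m_{t+1}v(q)$. On a reversal, $b_{t+1}\ge1-\ell$, so $-S_{t+1}\ge-m_{t+1}w(1-q)=m_{t+1}v(q)$. Now (10) gives part 1.

Let $b_t\ge1-\ell$. On a repeat, $b_{t+1}\ge1-\ell$, so $S_{t+1}\le m_{t+1}w(q)$. On a reversal, $-S_{t+1}\le-m_{t+1}v(1-q)=m_{t+1}w(q)$. Now (10) gives part 2. ∎

The advantage of copying is $D_t=C_t-R_t$. In the last round $D_k=v(b_k)$, which has the required sign. For $t<k$, the relations between the stakes and (10) give $D_t=\mathbb E_tZ$, where

$$Z=\begin{cases}\gamma h_t\,v(q)+\min\{0,D_{t+1}\}&\text{on a repeat},\\ h_t\,v(q)+S_{t+1}&\text{on a reversal}.\end{cases}$$

**An unconvinced worker retains.** Let $b_t<\ell$. On a repeat, $Z\le\gamma h_tv(q)$. On a reversal, $q<\ell$, and part 4 of Lemma 4 gives

$$Z\le(h_t-m_{t+1})v(q)\le\gamma h_tv(q).$$

The last step uses $v(q)<0$ and $m_{t+1}\le(1-\gamma)h_t$, which follows from (9) and $\Lambda\ge1+\kappa$. Hence

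$$D_t\le(M_t-M_{t+1})\frac{b_t-\ell}{1-\ell}<0. \tag{13}$$

**A convinced worker copies.** Let $b_t>u$, and argue by backward induction. On a repeat, $q>u$, so $D_{t+1}>0$ and

$$Z=\gamma h_tv(q)\ge\gamma h_t\frac{q-u}{1-u}.$$

On a reversal, take $\alpha=(1-\gamma)h_t/\lambda=m_{t+1}(\Lambda-1)/(\lambda\kappa)$. By (3), $m_{t+1}/\Lambda\le\alpha\le m_{t+1}$, so $\alpha\in[m_{t+2},h_{t+1}]$. Part 3 of Lemma 4 gives

$$Z\ge h_tv(q)+\alpha v(1-q)=\gamma h_t\frac{q-u}{1-u}.$$

The equality holds because both sides are affine in $q$ and agree at $q=1$ and at $q=1-\ell$. Hence

$$D_t\ge(M_t-M_{t+1})\frac{b_t-u}{1-u}>0. \tag{14}$$

**The first answer is honest.** By symmetry, let $p_0>\frac12+\xi$. The advantage of starting with $B$ is $a(2p_0-1)+\mathbb E_0Y$, where $Y=c+S_1$ if $r_1=A$, and $Y=-c-S_1$ if $r_1=B$.

If $r_1=A$, apply part 3 of Lemma 4 with $\alpha=\zeta(1-\ell)M_1$, which (4) permits. This gives $S_1\ge\zeta M_1(1-p_1-\ell)$.

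If $r_1=B$, then $p_1>\frac12$. By (11), part 2 of Lemma 4, and the bounds $w\le\lambda$ and $\zeta\le2$,

$$S_1\le M_1(2p_1-1)+M_1/\Lambda\le M_1\big(1-\zeta(1-p_1)+1/\Lambda\big).$$

In both cases $Y\ge M_1\big(\zeta(1-p_1)-\frac{\zeta\ell+1}{2}-\frac1\Lambda\big)$. The advantage is therefore at least

$$\Big(a-\frac{\zeta M_1}{2}\Big)(2p_0-1)-\frac{M_1}{2}\Big(1-\zeta(1-\ell)+\frac2\Lambda\Big).$$

This is positive by the choice of $a$, because $\zeta\le2$ and $2p_0-1>2\xi$. ∎

### B.6. Proof of Theorem 4: The exact price

**(a)** If $1+\kappa\ge\lambda$, then $\Lambda=1+\kappa$ satisfies (3). Theorems 2 and 3 give $P_k=\Theta((1+\kappa)^k)$.

Now fix $T$ and let $\xi\to0$. Then $\kappa=\Theta(1/\xi)$, $\lambda$ stays bounded, and $\eta\to1$. So for small $\xi$ the condition holds, and $\zeta=2$ satisfies (4). With this choice,

$$a=M_1\Big(\frac{2T-1}{4\xi}+O(1)\Big).$$

The other terms in the bound on $\mu$ are $O(M_1)$, with constants depending only on $T$. This matches Theorem 2.

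**(b)** If $1+\kappa<\lambda$, then $\Lambda_+$ satisfies (3), which gives the upper bound.

For the lower bound, keep the notation of Lemma 2 and let $t\le k-2$. Let $H'''$ extend $H$ by retaining, then seeing $A$, then seeing $B$.

Consider a third future, in which the later references are $A,B,\dots,B$ and the worker is settled with confidence $p$ in $B$. Let $\chi(p)$ be the payoff of copying at $H$ and never changing again, minus that of never copying. By (∗), this is the advantage of copying when $1-\ell\le p\le\ell$. So (5) and (6) hold with $\chi$ in place of $\varphi$. As $\chi$ is affine and $\chi(\ell)\le0$, we have $\chi(1-\ell)\le-(\lambda-1)\chi(1)$. Then (6) yields

$$e\ge\gamma\,\chi(1). \tag{15}$$

Next, delay the second worker of Lemma 2 by one round. She is sure that $r_{t+1}=A$ and learns nothing from it, and her belief splits in round $t+2$. If she copies at $H$, she retains in round $t+1$ by Lemma 1. Her advantage is thus $\chi(1)-W(H''')$ on the $B$ branch and $\varphi(1-\ell)$ on the $A$ branch. So (6) holds with $\chi(1)-W(H''')$ in place of $e$, and (8) gives

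$$\chi(1)-W(H''')\ge\gamma\big(e+W(H'')/\lambda\big).$$

Combining this with (15), we get $(1-\gamma^2)e\ge\gamma W(H''')+\gamma^2W(H'')/\lambda$. Therefore

$$F_n\ge F_{n-1}+\frac{\gamma F_{n-2}+\gamma^2F_{n-1}/\lambda}{1-\gamma^2}.$$

Since $F_0,F_1\ge\varepsilon$, induction gives $F_n\ge\varepsilon\Lambda_-^{\,n-1}$. The lower bound follows from $\mu\ge F_{k-1}$.

Finally, in the equation defining $\Lambda_-$, the left side increases and the right side decreases. At $1+\kappa$ the left side equals $(\gamma+\gamma^2)/\lambda$, and the right side is larger because $1+\kappa<\lambda$. Hence $\Lambda_->1+\kappa$. ∎

### B.7. Proof of Theorem 5: References cannot be ignored

In the notation of Lemma 2, the quantities $\varphi(1)$ and $W(H)$ compare the same two answer sequences under the same truth. For a reference-blind mechanism they are therefore equal. The derivation of (15), applied to $\varphi$, gives $e\ge\gamma W(H)$. That is,

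$$W(H)\ge\frac{W(H')}{1-\gamma}=(1+\lambda\kappa)W(H').$$

Hence $\mu\ge\varepsilon(1+\lambda\kappa)^{k-1}$.

Conversely, take $\Lambda=1+\lambda\kappa$ and $\zeta=1/\ell$, which satisfy (3) and (4). Then $\eta=1$, $g_t=M_t$ and $c=0$. A copy in round $t$ is the event $s_t\ne s_{t-1}$, and it wins exactly when $s_t=\theta$. Algorithm 1 is thus reference-blind, and Theorem 3 gives the matching upper bound. ∎
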